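\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,graphicx}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\spn}{\operatorname{sp}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\tb}{\bar\tau}

\title{Optimality Implies Mixing: Average Reward Reinforcement Learning without Mixing Time Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

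\begin{abstract}
Guarantees for average-reward policy gradient methods typically depend on the largest mixing time among the policies visited. Recent algorithms need not know this number, but nothing ensures that it is small. We show that, away from ties, optimizing the reward forces fast mixing of time averages. Take any MDP with $m$ state-action pairs and diameter $D$, and perturb its rewards independently with densities at most $1/\sigma$. The optimal policy then needs more than $n$ steps to mix with probability $O(mD\log m/(\sigma n))$. The result extends to entropy-regularized optima, to all policies that are near-optimal from every initial state, and to arbitrarily large state spaces with $m$ nonnegative features. With no perturbation, every such MDP has a deterministic $\epsilon$-optimal policy that mixes in $O(D\log m/\epsilon)$ steps, and $O(\log m)$ planning calls find one. Both bounds are tight up to the logarithm. Along the natural policy gradient flow, the mixing time is polynomial on average, although its maximum can be exponential in a gridworld. Finally, under perturbed rewards, tabular natural policy gradient with simulated rollouts of fixed polynomial mean length converges geometrically to the exact average-reward optimum, with no mixing assumption.
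\end{abstract}

\section{Introduction}

In average-reward reinforcement learning (RL), the objective is a stationary expectation, while the data come from finite trajectories. The mixing time measures the distance between the two. It sets the bias and variance of gradient estimates and the length of the trajectories that an algorithm needs. It also depends on the policy, so the learner changes it with every update.

\citet{bai2023regret} proved global convergence of a policy gradient (PG) method, PPGAE, that takes the mixing time as an input. \citet{patel2024} removed this input by analyzing the Multi-level Actor-Critic (MAC) algorithm of \citet{suttle2023beyond}, and \citet{ganesh2025sharper} improved the rate. The mixing time remains in all of these bounds. In \citet{patel2024} it is $\max_t\tau_{mix}^{\theta_t}$, a maximum over the algorithm's own iterates. The usual way to control such a quantity is to assume that all policies mix quickly. That assumption fails in an ordinary gridworld, where one policy can hold the agent in either of two corners. A more basic question is therefore left open: \emph{do the policies that optimization produces mix?}

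In the worst case they do not. An MDP with two states and constant diameter can have a unique optimal policy that mixes arbitrarily slowly, and entropy-regularized optimal policies can mix exponentially slowly.

We show that such examples require a near tie. If a policy is nearly optimal from every initial state and still mixes slowly, then two very different occupancy distributions earn almost the optimal reward. The optimal gain, which is a convex function of the rewards, must then bend sharply nearby. A convex function cannot do so at many points. Making this quantitative gives mixing time bounds in terms of the diameter, a property of the environment that places no restriction on how badly other policies behave. Throughout, we measure the mixing of time averages (Definition~\ref{def:mix}), since optimal policies are often periodic. Our contributions are these:
\begin{itemize}
\item After an independent perturbation of the rewards, all policies that are near-optimal from every state mix in polynomial time, whatever their parameterization (Theorem~\ref{thm:generic}).
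\item For arbitrary rewards, there is a deterministic $\epsilon$-optimal policy with mixing time $O(D\log m/\epsilon)$, which a small bonus for familiar transitions finds (Theorem~\ref{thm:bonus}).
\item Under perturbed rewards, natural policy gradient (NPG) mixes in polynomial time along most of its path, and along all of it after a polynomial burn-in. Rollouts of fixed mean length leave no asymptotic bias (Theorems~\ref{thm:flow} and~\ref{thm:npg}).
\item The first two bounds are tight up to a factor $\log m$. The maximum mixing time along the NPG flow can be exponential for every small perturbation (Theorem~\ref{thm:lower}).
\end{itemize}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:form} sets up the problem. Section~\ref{sec:analysis} states the results and discusses their scope, and Section~\ref{sec:conc} lists open questions. Complete proofs are in the appendix.

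\begin{table}[t]
\centering
\caption{The role of mixing in average-reward policy optimization. The first three methods learn from one trajectory and assume mixing. Our algorithms use stronger access to the MDP, and their mixing times, in the sense of Definition~\ref{def:mix}, are proved.\vspace{2mm}}
\resizebox{\textwidth}{!}{
\begin{tabular}{|c||c|c|c|c|}
\hline
Algorithm & Reference & Status of Mixing & Mixing Time & Access\\
\hline
PPGAE & \citet{bai2023regret} & Assumed and known & $\sup_\theta\tau^\theta_{mix}$ & Trajectory\\
\hline
MAC & \citet{patel2024} & Assumed & $\max_t\tau^{\theta_t}_{mix}$ & Trajectory\\
\hline
Natural actor-critic & \citet{ganesh2025sharper} & Assumed & $\sup_\theta\tau^\theta_{mix}$ & Trajectory\\
\hline
NPG & \textbf{Theorem~\ref{thm:npg}} & Proved for perturbed rewards & $O(mD\log m/\sigma)$ & Simulator\\
\hline
Familiarity bonus & \textbf{Theorem~\ref{thm:bonus}} & Proved for the output, any rewards & $O(D\log m/\epsilon)$ & Planner\\
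\hline
\end{tabular}}
\end{table}

\section{Related Works}\label{sec:related}

\textbf{Policy Gradient.} Beyond the works above, average-reward PG has been analyzed for unichain MDPs \citep{ganesh2025unichain}, for multichain MDPs \citep{lee2026}, and with sharper dependence on an assumed mixing time \citep{arda2026}. These works bound the optimization error in terms of constants of the instance, whereas our aim is to bound the mixing time itself. We use two known facts about NPG \citep{kakade2001}. Its flow traces the entropy-regularized optimal policies \citep{muller2024}, and its updates average their evaluation errors \citep{azar2012,vieillard2020}. We prove the versions that we need.

\textbf{Mixing Time.} Estimating a mixing time takes a number of samples that grows with the state space \citep{hsu2015,wolfer2024}. \citet{patel2023ada} use policy entropy as a proxy for it, and \citet{roger2026} regularize toward a supplied policy that is known to mix. The optimal bias span is bounded by the diameter \citep{bartlett2009,jaksch2010} and by a multiple of the mixing time \citep{wang2022}. Theorem~\ref{thm:generic} is a generic converse to the second bound. We are not aware of earlier bounds of this kind for stochastic MDPs.

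\textbf{Generic Rewards.} Qualitatively, generic rewards give a unique optimal invariant measure \citep{mane1996} and a unique bias vector \citep{akian2018}. Quantitative uniqueness for discrete problems is the subject of the isolation lemma \citep{mulmuley1987} and of its use in smoothed analysis by \citet{beier2006}, whose noise model we adopt. Coordinatewise arguments also give stability of perturbed optimizers in online learning \citep{suggala2020}. Lemma~\ref{lem:iso} belongs to this family and requires no discreteness. The closest work is that of \citet{loff2024}, who bound a condition number of randomly perturbed \emph{deterministic} mean-payoff games, and with it the discount factor needed to solve them. In a deterministic MDP an optimal policy follows a cycle of length at most $|\cS|$. With stochastic transitions its mixing time has no bound in terms of size, and this is the obstacle that we address.

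\section{Problem Formulation}\label{sec:form}

\subsection{Average Reward Policy Optimization}

Consider an MDP with finite state space $\cS$, finite action space $\cA$ with $|\cA|\ge2$, and kernel $P$. Policies are stationary and may be randomized. We write $P_\pi$ for the state transition matrix of $\pi$, $Pf(s,a)=\sum_{s'}P(s'|s,a)f(s')$, and $\spn(f)=\max f-\min f$. The gain $J(\pi)$ is the long-run average reward from the worst initial state, and $J^*$ is its largest value. A policy is $\epsilon$-optimal if $J(\pi)\ge J^*-\epsilon$.

To treat small and large state spaces together, we fix a factorization
\begin{equation}\label{eq:factor}
P(\cdot\,|\,s,a)=\sum_{i=1}^m\varphi_i(s,a)\,\psi_i(\cdot).
\end{equation}
Here $\varphi(s,a)$ lies in the probability simplex $\cP_m$, and each $\psi_i$ is a distribution on $\cS$. A transition thus draws an index $i\sim\varphi(s,a)$ and then a state from $\psi_i$. Every MDP has the \emph{tabular} factorization, in which the index is the pair $(s,a)$ and $m=|\cS||\cA|$. In latent-state models, $m$ can be far smaller than $|\cS|$.

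\begin{definition}[Diameter]
Let $\zeta_i$ be the number of transitions up to and including the first one that draws index $i$. The diameter is $D=\max_{s,i}\min_\pi\E^\pi_s[\zeta_i]\ge1$.
\end{definition}

In the tabular case $D$ is the usual diameter \citep{jaksch2010} plus one, so it is finite exactly when the MDP is communicating. In our upper bounds, $D$ may be replaced by any larger number.

Fix an arbitrary base reward $r_0:\cS\times\cA\to[0,1]$ and a radius $\rho\in(0,1]$. We consider the rewards
\begin{equation}
r_w(s,a)=r_0(s,a)+\langle\varphi(s,a),w\rangle\in[0,2],\qquad w\in\cW:=[0,\rho]^m .
\end{equation}
Passing from $r_0$ to $r_w$ raises each gain by at most $\rho$. Gains refer to $r_w$ unless we say otherwise.

\subsection{Mixing Time}

The usual mixing time $\tau_{mix}$ is the first $t$ at which every row of $P_\pi^t$ is within $1/4$ of the stationary distribution in total variation. It is infinite for periodic chains, such as the optimal policy of a deterministic goal-reaching task with resets. We therefore use its Ces\`aro version \citep[cf.][]{levin2017}.

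\begin{definition}[Averaged Mixing Time]\label{def:mix}
Let $\bar P_\pi^{\,n}=\frac1n\sum_{t=1}^nP_\pi^t$. Then
\[
\tb(\pi)=\inf\Big\{n\ge1:\ \max_{s,s'}\big\|\bar P_\pi^{\,n}(s,\cdot)-\bar P_\pi^{\,n}(s',\cdot)\big\|_{TV}\le\tfrac14\Big\}.
\]
\end{definition}

\subsection{Entropy Regularization}

For $p$ a distribution on $\cA$, let $\KL(p)=\sum_ap(a)\ln(|\cA|p(a))\in[0,\ln|\cA|]$. For a temperature $\lambda\ge0$ and a discount factor $\gamma\le1$, define
\begin{equation}\label{eq:op}
\cT_{\gamma,\lambda}V(s)=\max_{p}\Big\{\sum_ap(a)\,(r_w+\gamma PV)(s,a)-\lambda\KL(p)\Big\}.
\end{equation}
If $\lambda>0$, the maximizer is proportional to $e^{(r_w+\gamma PV)/\lambda}$, and the maximum is $\lambda\ln\big(|\cA|^{-1}\sum_ae^{(r_w+\gamma PV)(s,a)/\lambda}\big)$. For $\gamma<1$ the operator is a monotone $\gamma$-contraction, with fixed point $V_{\gamma,\lambda}$. The average-reward Bellman equation is
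\begin{equation}\label{eq:bellman}
J_\lambda(w)+h=\cT_{1,\lambda}h .
\end{equation}
We also use the regularized $n$-step return
\[
G^\pi_{n,\lambda}(s;w)=\frac1n\,\E_s^\pi\sum_{t=0}^{n-1}\big[r_w(s_t,a_t)-\lambda\KL(\pi(\cdot|s_t))\big].
\]

\subsection{Natural Policy Gradient}

Let $\pi_\theta(a|s)\propto e^{\theta(s,a)}$. The advantage function is $A^\pi=r_w-J(\pi)+Ph^\pi-h^\pi$, where $h^\pi$ is the bias of $\pi$. The \emph{NPG flow} is
\begin{equation}\label{eq:flow}
\dot\theta_t=A^{\pi_t},\qquad\theta_0=0,\qquad\pi_t=\pi_{\theta_t}.
\end{equation}

\emph{Sampled NPG} has a stepsize $\alpha$ and a mean rollout length $N$. At iteration $k$, for each $(s,a)$, it draws $X\ge0$ with $\Pr(X=j)=(1-1/N)^j/N$ and simulates $\pi_k=\pi_{\theta_k}$ from $(s_0,a_0)=(s,a)$ until time $X$. Starting from $\theta_0=0$, it updates
\begin{equation}\label{eq:npg}
\hat Q_k(s,a)=N\,r_w(s_X,a_X),\qquad\theta_{k+1}=\theta_k+\alpha\hat Q_k .
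\end{equation}

\section{Mixing and Global Convergence Analysis}\label{sec:analysis}

\subsection{Preliminaries}

The lemmas of this subsection are proved in Appendix~\ref{app:lemmas}. The first records standard consequences of Definition~\ref{def:mix}.

\begin{lemma}\label{lem:mix}
For any policy, $\tb\le8\tau_{mix}$. If $\tb=\tb(\pi)<\infty$, then $P_\pi$ has a unique stationary distribution $d^\pi$, and for every $f$ with $d^\pi$-mean zero:
\begin{enumerate}
\item[(a)] the solutions of $u-P_\pi u=f$ satisfy $\spn(u)\le2\tb\spn(f)$;
\item[(b)] from any initial state, $\E\big(\frac1T\sum_{t<T}f(s_t)\big)^2\le4\tb\spn(f)^2/T$.
\end{enumerate}
Moreover, the lazy chain $(I+P_\pi)/2$ has $\tau_{mix}\le64\tb^2$.
\end{lemma}

Part (b) is the kind of estimate on which multi-level gradient estimators rely \citep{dorfman2022}. We now state two assumptions. Neither concerns mixing.

\begin{assumption}\label{ass:noise}
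The coordinates of $w$ are independent, take values in $[0,\rho]$, and have densities at most $1/\sigma$. We write
\[
\kappa=\frac{m\ln(1+m)}{\sigma}.
\]
\end{assumption}

This can be read as a model of typical rewards. The learner can also enforce it by drawing $w$ once, uniformly from $[0,\sigma]^m$, at a cost of at most $\sigma$ in gain.

\begin{assumption}\label{ass:span}
At the temperature $\lambda$ under consideration, there is $H\ge1$ such that for every $w\in\cW$, equation \eqref{eq:bellman} has a solution with $\spn(h)\le H$.
\end{assumption}

We call a policy \emph{$\lambda$-greedy} if it attains the maximum in \eqref{eq:op} for such an $h$, with $\gamma=1$. For $\lambda=0$ we take it to be deterministic. These are the optimal policies of the regularized problem. A finite diameter is enough for Assumption~\ref{ass:span}.

\begin{lemma}\label{lem:span}
If $D<\infty$, then \eqref{eq:bellman} has a solution for all $\lambda\ge0$ and $w\in\cW$, and every solution satisfies $\spn(h)\le H_\lambda:=D(4+\lambda\ln|\cA|)$.
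\end{lemma}

Call $\nu\in\cP_m$ an \emph{$\epsilon$-subgradient} of $F:\cW\to\mathbb R$ at $w$ if
\[
F(w')\ge F(w)+\langle\nu,w'-w\rangle-\epsilon\qquad\text{for all }w'\in\cW .
\]
Define the occupancy vector $\nu^\pi_{s,n}=\frac1n\E_s^\pi\sum_{t<n}\varphi(s_t,a_t)\in\cP_m$. The next lemma connects the two notions.

\begin{lemma}\label{lem:sub}
Under Assumption~\ref{ass:span}:
\begin{enumerate}
\item[(a)] $G^\pi_{n,\lambda}(s;w)\le J_\lambda(w)+H/n$ for every $\pi$, and $G^\pi_{n,\lambda}(s;w)\ge J_\lambda(w)-H/n$ if $\pi$ is $\lambda$-greedy;
\item[(b)] $J_\lambda$ is convex and Lipschitz on $\cW$, and $\nabla J_\lambda\in\cP_m$ almost everywhere;
\item[(c)] if $G^\pi_{n,\lambda}(s;w)\ge J_\lambda(w)-\epsilon$, then $\nu^\pi_{s,n}$ is an $(\epsilon+H/n)$-subgradient of $J_\lambda$ at $w$.
\end{enumerate}
\end{lemma}

Letting $n\to\infty$ in (a) shows that $J_\lambda$ is unique and lies in $[0,2]$. When $D<\infty$ it also gives
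\begin{equation}\label{eq:sandwich}
J^*-\lambda\ln|\cA|\le J_\lambda\le J_0=J^* .
\end{equation}
Our main tool says that, at a random point, all approximate subgradients are close together.

\begin{lemma}[Isolation on the simplex]\label{lem:iso}
Let $F:\cW\to\mathbb R$ be convex and Lipschitz, with $\nabla F\in\cP_m$ almost everywhere. Let $R_\epsilon(w)$ be the supremum of $\|\nu-\nabla F(w)\|_1$ over all $\epsilon$-subgradients $\nu$ at $w$. Under Assumption~\ref{ass:noise},
\[
\E\,R_\epsilon(w)^2\le8\kappa\epsilon .
\]
\end{lemma}

\subsection{Mixing Guarantees}

\begin{theorem}[Optimality implies mixing]\label{thm:generic}
Fix $\lambda\ge0$, $\epsilon\ge0$ and an integer $n\ge1$, and let Assumptions~\ref{ass:noise} and~\ref{ass:span} hold. With probability at least $1-128\kappa(\epsilon+H/n)$ over $w$, all policies $\pi$ simultaneously satisfy
\begin{equation}\label{eq:main}
\min_sG^\pi_{n,\lambda}(s;w)\ge J_\lambda(w)-\epsilon\quad\Longrightarrow\quad\tb(\pi)\le n .
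\end{equation}
In particular, some $\lambda$-greedy policy has $\tb>n$ with probability at most $256\kappa H/n$. For the optimal ($0$-greedy) policy $\pi^*$ of an MDP of diameter $D$,
\[
\Pr\big(\tb(\pi^*)>n\big)\le\frac{1024\,m\ln(1+m)\,D}{\sigma n}.
\]
\end{theorem}

The complete proof is in Appendix~\ref{app:main}.

\textit{Proof sketch.} By Lemma~\ref{lem:sub}, the occupancy vector from each initial state is an approximate subgradient of $J_\lambda$ at $w$. By Lemma~\ref{lem:iso}, all of these are close to $\nabla J_\lambda(w)$, and hence to each other. The occupancy vector determines the averaged state distribution, so the policy forgets its initial state.

\textbf{Remark.} The policy in \eqref{eq:main} may depend on $w$ in any way, so the theorem applies to the output of any algorithm with any parameterization. It also relates two parameters that can be arbitrarily far apart in the worst case. With probability $1-\delta$, Lemma~\ref{lem:mix}(a) and Theorem~\ref{thm:generic} give
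\[
\tfrac14\spn(h)\le\tb(\pi^*)\le\lceil256\kappa H/\delta\rceil ,
\]
where $H$ need only bound the optimal bias span over the perturbation box.

A perturbation chosen adaptively removes the factor $m$. Algorithm~\ref{alg:bonus} rewards the indices that the policy already uses. Its bonus has the opposite sign to the maximum-entropy exploration reward of \citet{hazan2019}.

\begin{algorithm}[h]
\caption{Familiarity Bonus}\label{alg:bonus}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\epsilon$, $\lambda$, $H$. Set $\beta=\epsilon/\ln(1+m)$, $n=\lceil256H/\beta\rceil$, and $\nu=(1/m,\dots,1/m)$.
\LOOP
\STATE Set $w_i=\beta\ln(1+m\nu_i)$ for each $i$, and compute a $\lambda$-greedy policy $\pi$ for $r_w$.
\STATE If some state $s$ has $\|\nu^\pi_{s,n}-\nu\|_1>1/4$, set $\nu\leftarrow\nu^\pi_{s,n}$. Otherwise \textbf{return} $\pi$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Arbitrary rewards]\label{thm:bonus}
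Let $\epsilon\in(0,1]$, and let Assumption~\ref{ass:span} hold with $\rho=\epsilon$. Algorithm~\ref{alg:bonus} stops after at most $1+256\ln(1+m)$ rounds. Its output has regularized gain at least $J_\lambda(0)-\epsilon$ for the reward $r_0$, and $\tb(\pi)\le\lceil256H\ln(1+m)/\epsilon\rceil$. In particular, every MDP of diameter $D$ with rewards in $[0,1]$ has a deterministic $\epsilon$-optimal policy with
\[
\tb(\pi)\le\Big\lceil\frac{1024\,D\ln(1+m)}{\epsilon}\Big\rceil .
\]
\end{theorem}

The proof, also in Appendix~\ref{app:main}, shows that every round but the last increases a bounded potential. The bound is polynomial even for exponentially many states, provided that the diameter is.

\subsection{Global Convergence Guarantee}

The NPG flow at time $t$ is the $(1/t)$-greedy policy. Theorem~\ref{thm:generic} therefore applies along the path, including at times when the gain is still far from optimal.

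\begin{theorem}[Mixing along the flow]\label{thm:flow}
Let $D<\infty$ and let Assumption~\ref{ass:noise} hold. The flow \eqref{eq:flow} exists for all time and satisfies $J^*-J(\pi_t)\le\ln|\cA|/t$. For an absolute constant $C$, all $t>0$ and all integers $n\ge1$,
\begin{align}
\Pr\big(\tb(\pi_t)>n\big)&\le\frac{256\,\kappa D\,(4+\ln|\cA|/t)}{n},\label{eq:flow1}\\
\E\,\tb(\pi_t)&\le C\kappa D^3\,\frac{(t+\ln|\cA|)^2}{t},\label{eq:flow2}\\
\Pr\Big(\sup_{t\ge n\ln|\cA|}\tb(\pi_t)>n\Big)&\le\frac{1280\,\kappa D}{n}.\label{eq:flow3}
\end{align}
\end{theorem}

The tail bounds survive discrete steps, sampling noise and finite rollouts.

\begin{theorem}[Sampled NPG]\label{thm:npg}
Consider a tabular MDP with $D<\infty$ under Assumption~\ref{ass:noise}. For $\delta\in(0,1)$, set
\[
L=\Big\lceil\frac{2^{14}\kappa D}{\delta}\Big\rceil,\qquad\Delta=\frac{\sigma\delta}{4m},\qquad N=\Big\lceil\frac{40LD}{\Delta}\Big\rceil .
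\]
Let $\alpha$ and $K$ be given by \eqref{eq:params}, so that $1/\alpha$ and $K$ are polynomial in $m,D,1/\sigma,1/\delta$. Then:
\begin{enumerate}
\item[(a)] For each $k\ge\delta K$, the iterate of \eqref{eq:npg} satisfies $\Pr(\tb(\pi_k)>L)\le\delta$.
\item[(b)] With probability at least $1-\delta$, all $k\ge K$ satisfy
\[
\tb(\pi_k)\le L\qquad\text{and}\qquad J^*-J(\pi_k)\le2^{-k/K}.
\]
\item[(c)] On the same event, $\pi^*$ is the unique optimal policy of the discounted problem for every discount factor in $[1-1/N,1)$.
\end{enumerate}
\end{theorem}

Theorems~\ref{thm:flow} and~\ref{thm:npg} are proved in Appendices~\ref{app:flow} and~\ref{app:npg}.

\textbf{Remark.} For worst-case rewards, the standard reduction to discounting uses a horizon of order $H/\epsilon$ for accuracy $\epsilon$ \citep{wang2022}. Similarly, the bound of \citet{patel2024} has a floor of order $\sqrt{\tau_{mix}/T_{\max}}$, where $T_{\max}$ caps the trajectory length. In Theorem~\ref{thm:npg}, one rollout length serves every accuracy. Part (c) bounds the Blackwell discount factor polynomially, and is a counterpart for stochastic MDPs of the result of \citet{loff2024}.

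\textbf{Discussion on Practicality.} The number $L$ can be computed before any data are collected. It requires only an upper bound on the diameter, and $D\le|\cS|$ in any deterministic communicating MDP. Theorem~\ref{thm:npg} does need a simulator, and its polynomials are large and not optimized. It does not give a new rate for single-trajectory methods such as MAC, which must also explore.

\subsection{Lower Bounds and a Gridworld Example}

The \emph{corridor} has cells $1,\dots,3\ell$ and two deterministic actions, left and right. Walking into a wall leaves the agent in place. The base reward is $3/4$ in cells $1,\dots,\ell$, is $1$ for the action right in cell $3\ell$, and is $0$ otherwise.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that the following hold in the tabular setting.
\begin{enumerate}
\item[(a)] For all $D\ge2$, even $m\ge4$, $\sigma\le1/2$ and integers $n\ge D$, some MDP with these values of $m$ and $D$, and with $w$ uniform on $[0,\sigma]^m$, has $\Pr(\tb(\pi^*)>n)\ge c\min\{1,mD/(\sigma n)\}$.
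\item[(b)] For all $D\ge2$ and $\epsilon\le1/20$, there is an MDP of diameter $D$ in which every $\epsilon$-optimal policy has $\tb\ge D/(60\epsilon)$.
\item[(c)] In the corridor with $\ell$ sufficiently large, for every $w\in[0,1/10]^m$, the uniform policy has $\tb=O(\ell^2)$ and the optimal policy has $\tb=O(\ell)$, yet the NPG flow has
\[
\sup_{1/2\le t\le30}\tb(\pi_t)\ge\tfrac3{16}\,e^{0.6(\ell-1)} .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. In the corridor, NPG first favors the wide left region and later the right end. Its stationary mass must pass from one to the other, and a perturbation only shifts the moment of the tie. By \eqref{eq:flow2}, the expected average of $\tb(\pi_t)$ over the same interval is polynomial. Measuring a path by its worst policy can therefore overstate its typical mixing time exponentially. Part (c) also shows that entropy regularization at a constant temperature does not by itself ensure fast mixing.

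\section{Conclusion and Further Work}\label{sec:conc}

For policies that are near-optimal from every state, fast mixing is a consequence of bounded diameter and generic rewards. For arbitrary rewards, a mixing time of order $D/\epsilon$, up to a logarithm, can be had for a loss of $\epsilon$ in gain, and this trade-off is optimal. We do not know whether the logarithms in Theorems~\ref{thm:generic} and~\ref{thm:bonus} are necessary. It would also be valuable to allow signed features in \eqref{eq:factor}, and to combine these bounds with exploration along a single trajectory.

\newpage
\appendix
\section*{Appendix}

\section{Proofs of Lemmas \ref{lem:mix}--\ref{lem:iso}}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:mix}]
The largest distance between two rows of $P_\pi^t$ is submultiplicative in $t$, so it is at most $2^{-\lfloor t/\tau_{mix}\rfloor}$. Its sum over $t$ is at most $2\tau_{mix}$, which gives $\tb\le8\tau_{mix}$.

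Now let $n=\tb<\infty$. Two closed classes would give two rows of $\bar P^{\,n}_\pi$ at distance $1$. So the chain is unichain, $d^\pi$ is unique, and $u-P_\pi u=f$ is solvable. We have $u-P_\pi^tu=\sum_{j<t}P_\pi^jf$, and hence $\spn(u-\bar P_\pi^{\,n}u)\le n\spn(f)$. Since $\spn(\bar P_\pi^{\,n}u)\le\spn(u)/4$, part (a) follows. For (b), the Markov property gives
\[
\E\Big(\sum_{t<T}f(s_t)\Big)^2\le2\sum_{t<T}\E\big[f(s_t)\,(u-P_\pi^{T-t}u)(s_t)\big]\le2T\spn(f)\spn(u).
\]

For the last claim, let $Q=(I+P_\pi)/2$ and $b_j=2^{-k}\binom kj$. Then $Q^kf=\sum_j(b_j-b_{j-1})P_\pi^ju$. The coefficients sum to zero, and the positive ones sum to $\max_jb_j\le k^{-1/2}$. Thus $\|Q^kf\|_\infty\le2\tb\spn(f)/\sqrt k$. Take $f=\mathbf 1_B-d^\pi(B)$ for $B\subseteq\cS$ and $k=64\tb^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sub}]
By \eqref{eq:bellman}, the expected regularized reward of any policy at $s$ is at most $J_\lambda(w)+h(s)-P_\pi h(s)$, with equality for a greedy policy. Summing along the trajectory gives (a). Next,
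\begin{equation}\label{eq:affine}
G^\pi_{n,\lambda}(s;w')=G^\pi_{n,\lambda}(s;w)+\langle\nu^\pi_{s,n},w'-w\rangle .
\end{equation}
By (a), $J_\lambda$ is the uniform limit of $\sup_\pi G^\pi_{n,\lambda}(s;\cdot)$, which is a supremum of affine functions with slopes in $\cP_m$. So $J_\lambda$ is convex, Lipschitz and coordinatewise nondecreasing, and it increases by $c$ when every coordinate does. This proves (b). For (c), bound the left side of \eqref{eq:affine} by $J_\lambda(w')+H/n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:span}]
Let $c=2+\lambda\ln|\cA|$. Suppose that a function $V$ satisfies
\begin{equation}\label{eq:twosided}
\max_aPV(s,a)-c\le V(s)\le\max_aPV(s,a)+2\qquad\text{for all }s.
\end{equation}
Let $M=\max_i\langle\psi_i,V\rangle$ be attained at $i^*$. By \eqref{eq:factor}, $V\le M+2$. Under any policy, $V(s_t)-ct$ is a supermartingale with bounded increments. Choose a policy with $\E_s\zeta_{i^*}\le D$. The state at time $\zeta_{i^*}$ has law $\psi_{i^*}$, so optional stopping gives $V(s)\ge M-cD$. Hence $\spn(V)\le2+cD\le H_\lambda$.

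For $\gamma<1$ we have $0\le V_{\gamma,\lambda}\le2/(1-\gamma)$, so $V_{\gamma,\lambda}$ satisfies \eqref{eq:twosided}. The pairs $\big((1-\gamma)\min V_{\gamma,\lambda},\ V_{\gamma,\lambda}-\min V_{\gamma,\lambda}\big)$ are therefore bounded, and any limit point as $\gamma\to1$ solves \eqref{eq:bellman}. Finally, any solution of \eqref{eq:bellman} has $J_\lambda\in[0,2]$, as one sees by evaluating it at a maximizer and a minimizer of $h$. So $h$ satisfies \eqref{eq:twosided} too.
\end{proof}

For $g,\nu\in\cP_m$, define
\[
\cD(g,\nu)=\sum_i\Big(g_i+\frac1m\Big)\ln\frac{g_i+1/m}{\nu_i+1/m}.
\]
This is twice the relative entropy between the averages of $g$ and $\nu$ with the uniform distribution. Pinsker's inequality gives
\begin{equation}\label{eq:pinsker}
\cD(g,\nu)\ge\tfrac14\|g-\nu\|_1^2 .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:iso}]
Fix $i$ and all coordinates other than $w_i$. Let $f:[0,\rho]\to\mathbb R$ be the resulting restriction of $F$, and set
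\[
B(x,q)=f(x)-qx-\min_{y\in[0,\rho]}\big(f(y)-qy\big).
\]
For fixed $q$, this is convex in $x$, has minimum $0$, and has derivative $f'(x)-q$ almost everywhere. Its total variation over the interval $\{x:B(x,q)\le\epsilon\}$ is at most $2\epsilon$. That is,
\begin{equation}\label{eq:tv}
\int_0^\rho|f'(x)-q|\,\mathbf 1\{B(x,q)\le\epsilon\}\,dx\le2\epsilon .
\end{equation}
With $g=\nabla F(w)$, define
\[
Z_i(w)=\int_0^1\frac{|g_i-q|}{q+1/m}\,\mathbf 1\{B(w_i,q)\le\epsilon\}\,dq .
\]
The conditional density of $w_i$ is at most $1/\sigma$. By Fubini's theorem and \eqref{eq:tv},
\[
\E Z_i\le\frac{2\epsilon}{\sigma}\int_0^1\frac{dq}{q+1/m}=\frac{2\epsilon\ln(1+m)}{\sigma}.
\]

Let $\nu$ be any $\epsilon$-subgradient at $w$. Then $B(w_i,\nu_i)\le\epsilon$, while $B(w_i,g_i)=0$. Since $B$ is convex in $q$, we have $B(w_i,q)\le\epsilon$ for all $q$ between $g_i$ and $\nu_i$. Whichever of the two is larger, it follows that
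\[
Z_i(w)\ge\int_{g_i}^{\nu_i}\frac{q-g_i}{q+1/m}\,dq=\nu_i-g_i+\Big(g_i+\frac1m\Big)\ln\frac{g_i+1/m}{\nu_i+1/m}.
\]
Summing over $i$ gives $\sum_iZ_i\ge\cD(g,\nu)$. By \eqref{eq:pinsker}, $R_\epsilon^2\le4\sum_iZ_i$. Taking expectations finishes the proof.
\end{proof}

\section{Proofs of Theorems \ref{thm:generic} and \ref{thm:bonus}}\label{app:main}

By \eqref{eq:factor}, $\bar P_\pi^{\,n}(s,\cdot)=\sum_i(\nu^\pi_{s,n})_i\,\psi_i$. The total variation distance between rows $s$ and $s'$ is thus at most $\frac12\|\nu^\pi_{s,n}-\nu^\pi_{s',n}\|_1$. Consequently, for any vector $g$,
\begin{equation}\label{eq:ball}
\max_s\|\nu^\pi_{s,n}-g\|_1\le\tfrac14\quad\Longrightarrow\quad\tb(\pi)\le n .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
Let $\epsilon'=\epsilon+H/n$ and apply Lemma~\ref{lem:iso} to $F=J_\lambda$. By Markov's inequality, $R_{\epsilon'}(w)\le1/4$ with probability at least $1-128\kappa\epsilon'$. On this event, let $\pi$ satisfy the premise of \eqref{eq:main}. By Lemma~\ref{lem:sub}(c), every $\nu^\pi_{s,n}$ is within $1/4$ of $\nabla J_\lambda(w)$, and \eqref{eq:ball} applies. Greedy policies satisfy the premise with $\epsilon=H/n$, by Lemma~\ref{lem:sub}(a). The last claim uses $H_0=4D$.
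\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bonus}]
Write $w(\nu)_i=\beta\ln(1+m\nu_i)\in[0,\epsilon]$, and define the potential
\[
\Psi(\nu)=J_\lambda(w(\nu))+\frac1m\sum_iw(\nu)_i\ \in\ [J_\lambda(0),\,J_\lambda(0)+2\epsilon].
\]
Suppose that a round replaces $\nu$ by $\nu'$. By Lemma~\ref{lem:sub}, $\nu'$ is a $(2H/n)$-subgradient at $w(\nu)$, and $2H/n\le\beta/128$. Therefore
\[
\Psi(\nu')-\Psi(\nu)\ge\sum_i\Big(\nu_i'+\frac1m\Big)\big(w(\nu')_i-w(\nu)_i\big)-\frac\beta{128}=\beta\,\cD(\nu',\nu)-\frac\beta{128}\ge\frac\beta{128},
\]
where the last step uses \eqref{eq:pinsker} and $\|\nu'-\nu\|_1>1/4$. So there are at most $256\epsilon/\beta=256\ln(1+m)$ replacements.

At termination, \eqref{eq:ball} gives $\tb(\pi)\le n$. The output has regularized gain $J_\lambda(w)\ge J_\lambda(0)$ for $r_w$, and $r_0\ge r_w-\epsilon$. For the last claim take $\lambda=0$ and $H=4D$.
\end{proof}

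\section{Proof of Theorem \ref{thm:flow}}\label{app:flow}

\textbf{The flow is the regularization path.} Under a policy with full support, every closed class contains the support of $\psi_1$, because $D<\infty$. So the chain is unichain, $A^{\pi_\theta}$ is smooth in $\theta$, and the flow exists locally. Since $\sum_a\pi(a|s)A^\pi(s,a)=0$, the sum $\sum_ae^{\theta_t(s,a)}$ stays equal to $|\cA|$. Let $\bar J$ and $\bar h$ be the averages of $J(\pi_u)$ and $h^{\pi_u}$ over $u\in[0,t]$. Integrating \eqref{eq:flow} gives
\begin{equation}\label{eq:gibbs}
\ln\big(|\cA|\pi_t(a|s)\big)=\theta_t(s,a)=t\big(r_w(s,a)-\bar J+P\bar h(s,a)-\bar h(s)\big).
\end{equation}
Exponentiate and sum over $a$. This shows that $(\bar J,\bar h)$ solves \eqref{eq:bellman} with $\lambda=1/t$, and that $\pi_t$ is its greedy policy. By Lemma~\ref{lem:span}, $\|\theta_t\|_\infty\le t(2+H_{1/t})$, which is bounded on bounded time intervals. So the flow exists for all time. Also $J(\pi_t)\ge J_\lambda\ge J^*-\ln|\cA|/t$ by \eqref{eq:sandwich}. Theorem~\ref{thm:generic} gives \eqref{eq:flow1}.

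\textbf{Bound on the expectation.} By \eqref{eq:gibbs}, every action has probability at least $p=\exp(-6D(t+\ln|\cA|))$ under $\pi_t$. From any state, some policy has $\zeta_1\le2D$ with probability at least $1/2$. The same event has probability at least $p^{2D}/2$ under $\pi_t$. Hence $\E_s^{\pi_t}\zeta_1\le U:=4Dp^{-2D}$ for all $s$.

For $B\subseteq\cS$, the fractions of time spent in $B$ during $[1,n]$ and during $[\zeta_1+1,\zeta_1+n]$ differ by at most $\zeta_1/n$. The mean of the second fraction does not depend on the initial state. Thus $\tb(\pi_t)\le\lceil8U\rceil$ for every $w$. Summing \eqref{eq:flow1} over $n\le\lceil8U\rceil$ yields
\[
\E\,\tb(\pi_t)\le1+256\kappa H_{1/t}\big(1+\ln\lceil8U\rceil\big).
\]
Since $H_{1/t}\le4D(t+\ln|\cA|)/t$ and $\ln\lceil8U\rceil=O(D^2(t+\ln|\cA|))$, this proves \eqref{eq:flow2}.

\textbf{Uniform bound.} If $t\ge n\ln|\cA|$, then $\lambda\ln|\cA|\le1/n$ and $H_\lambda\le5D$. So
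\[
G^{\pi_t}_{n,0}\ge G^{\pi_t}_{n,\lambda}\ge J_\lambda-5D/n\ge J_0-6D/n .
\]
One application of Theorem~\ref{thm:generic}, at temperature $0$ with $\epsilon=6D/n$ and $H=4D$, covers all such $t$. This proves \eqref{eq:flow3}.\qed

\section{Proof of Theorem \ref{thm:npg}}\label{app:npg}

Let $\gamma=1-1/N$, write $r=r_w$, and set
\begin{equation}\label{eq:params}
\eta=\frac{\Delta}{20N},\qquad c=\frac{\eta^2}{18N^2},\qquad k_0=\frac1c\ln\frac{32m}{c\delta},\qquad\alpha=\frac{\ln|\cA|}{k_0},\qquad K=\frac{k_0}{\eta}.
\end{equation}
We will use $\alpha\le c$, $L\le N$, $N\eta\le1$ and $\delta K\ge k_0$. The temperature at iteration $k$ is $\lambda=1/(\alpha k)$, so that $\lambda\ln|\cA|=k_0/k$.

\subsection{The Iterates Are Nearly Greedy}

Let $Q_j$ and $V_j$ be the $\gamma$-discounted value functions of $\pi_j$. Given $w$ and the past, $\hat Q_j(s,a)$ lies in $[0,2N]$ and has mean $Q_j(s,a)=(r+\gamma PV_j)(s,a)$. Let $\mathcal E_1$ be the event that for all $k\ge k_0$ and all $s,a$,
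\[
\Big|\frac1k\sum_{j<k}(\hat Q_j-Q_j)(s,a)\Big|\le\frac\eta3,\qquad\Big|\frac1k\sum_{j<k}\big(\langle\pi_j(\cdot|s),\hat Q_j(s,\cdot)\rangle-V_j(s)\big)\Big|\le\frac\eta3 .
\]
By the Azuma--Hoeffding inequality, each of these fails with probability at most $2e^{-ck}$. Hence $\Pr(\mathcal E_1^c)\le4m\sum_{k\ge k_0}e^{-ck}\le8me^{-ck_0}/c=\delta/4$.

Work on $\mathcal E_1$, fix $k\ge k_0$, and let $\bar V=\frac1k\sum_{j<k}V_j$. Then $\lambda\theta_k$ is within $\eta/3$ of $r+\gamma P\bar V$. The normalizing constants telescope:
\[
\lambda\ln\Big(\frac1{|\cA|}\sum_ae^{\theta_k(s,a)}\Big)=\frac1k\sum_{j<k}\frac1\alpha\ln\sum_a\pi_j(a|s)\,e^{\alpha\hat Q_j(s,a)} .
\]
By Jensen's inequality and Hoeffding's lemma, the $j$th summand exceeds $\langle\pi_j(\cdot|s),\hat Q_j(s,\cdot)\rangle$ by an amount between $0$ and $\alpha N^2/2\le\eta/3$. So the displayed quantity is within $2\eta/3$ of $\bar V(s)$, and
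\begin{equation}\label{eq:approx}
\big|\lambda\ln\big(|\cA|\pi_k(a|s)\big)-\big(r(s,a)+\gamma P\bar V(s,a)-\bar V(s)\big)\big|\le\eta .
\end{equation}
Dividing by $\lambda$, exponentiating and summing over $a$ gives $\|\cT_{\gamma,\lambda}\bar V-\bar V\|_\infty\le\eta$. By contraction,
\begin{equation}\label{eq:close}
\|\bar V-V_{\gamma,\lambda}\|_\infty\le N\eta .
\end{equation}

\subsection{The Iterates Mix}

Since $\lambda\ln|\cA|\le1$, equation \eqref{eq:bellman} has a solution with $0\le h\le5D$. The operator $\cT_{\gamma,\lambda}$ does not increase $NJ_\lambda+h$, because $h\ge0$. It does not decrease $NJ_\lambda+h-5D$, because $h-5D\le0$. By monotonicity, $V_{\gamma,\lambda}$ lies between these two functions. With \eqref{eq:close}, the function $Y=\bar V-NJ_\lambda$ therefore has $\|Y\|_\infty\le6D$.

Average \eqref{eq:approx} over $a\sim\pi_k(\cdot|s)$. The expected regularized reward of $\pi_k$ at $s$ is then at least
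\[
J_\lambda+Y(s)-P_{\pi_k}Y(s)+P_{\pi_k}Y(s)/N-\eta .
\]
Summing over $L$ steps gives, for every $s$,
\begin{equation}\label{eq:good}
G^{\pi_k}_{L,\lambda}(s;w)\ge J_\lambda-\frac{12D}L-\frac{6D}N-\eta\ge J_\lambda-\frac{19D}L .
\end{equation}
Theorem~\ref{thm:generic}, with $\epsilon=19D/L$ and $H=5D$, fails with probability at most $128\kappa\cdot24D/L\le\delta/4$. Adding $\Pr(\mathcal E_1^c)$ proves (a).

If $k\ge K$, then $\lambda\ln|\cA|\le\eta\le D/L$. So \eqref{eq:sandwich} and \eqref{eq:good} give $G^{\pi_k}_{L,0}\ge J_0-20D/L$. Let $\mathcal E_2$ be the event of Theorem~\ref{thm:generic} at temperature $0$, with $n=L$, $\epsilon=20D/L$ and $H=4D$. Again $\Pr(\mathcal E_2^c)\le\delta/4$. On $\mathcal E_1\cap\mathcal E_2$ we have $\tb(\pi_k)\le L$ for all $k\ge K$. On $\mathcal E_2$ we also have $\tb(\pi^*)\le L$, so $\pi^*$ is unichain.

\subsection{Action Gaps}

From now on, $h$ denotes the solution of \eqref{eq:bellman} at temperature $0$ for which $\pi^*$ is greedy. Define
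\[
\Gamma(s,a)=J^*+h(s)-r(s,a)-Ph(s,a)\in[0,6D].
\]
Let $\mathcal E_3$ be the event that $\Gamma(s,a)\ge\Delta$ whenever $a\ne\pi^*(s)$. We show that $\Pr(\mathcal E_2\cap\mathcal E_3^c)\le\delta/4$, by a threshold argument in the style of \citet{beier2006}.

Fix $(s,a)$ and all coordinates of $w$ except $w_{s,a}$. Call $\pi$ a \emph{candidate} if it is deterministic and unichain, $\pi(s)\ne a$, and
\[
J(\pi)+h^\pi(x)\ge r(x,b)+Ph^\pi(x,b)\qquad\text{for all }(x,b)\ne(s,a).
\]
Neither this property nor $(J(\pi),h^\pi)$ involves $w_{s,a}$.

Let $\pi$ and $\pi'$ be candidates. Averaging the inequalities of each under the stationary state-action law of the other gives $J(\pi)=J(\pi')$. Two distinct laws have equal gains only on a hyperplane of rewards. So, almost surely in the fixed coordinates, the two laws coincide. Let $d$ be their state marginal. The difference $u=h^\pi-h^{\pi'}$ satisfies $P_{\pi'}u\le u\le P_\pi u$. Iterating and taking Ces\`aro limits gives $\langle d,u\rangle\le u\le\langle d,u\rangle$, so $u$ is constant.

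All candidates therefore share one value of $J(\pi)+h^\pi(s)-Ph^\pi(s,a)$, which is determined by the fixed coordinates. If $\pi^*$ is unichain and $\pi^*(s)\ne a$, then $\pi^*$ is a candidate with bias $h$. In that case $\Gamma(s,a)<\Delta$ confines $w_{s,a}$ to a fixed interval of length $\Delta$. A union bound over pairs gives probability at most $m\Delta/\sigma=\delta/4$.

\subsection{Exact Convergence}

Work on $\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3$, which has probability at least $1-\delta$. Write $P_*=P_{\pi^*}$, and normalize $h$ to have stationary mean zero, so that $\|h\|_\infty\le4D$. The discounted value of $\pi^*$ is
\[
V=NJ^*+h-e,\qquad e=\frac1N\sum_{t\ge0}\gamma^tP_*^{t+1}h ,
\]
as one checks by applying $I-\gamma P_*$. Let $u-P_*u=P_*h$. Lemma~\ref{lem:mix}(a) gives $\spn(u)\le8LD$. Since
\[
\sum_{t\ge0}\gamma^tP_*^{t+1}h=(1-\gamma)\sum_{j\ge0}\gamma^j\big(u-P_*^{j+1}u\big),
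\]
we obtain $\|e\|_\infty\le8LD/N$. Hence, for $a\ne\pi^*(s)$,
\begin{equation}\label{eq:gap}
(r+\gamma PV)(s,a)-V(s)\le-\Gamma(s,a)+\frac{4D}N+\frac{16LD}N\le-\frac\Delta2 .
\end{equation}
So $V=V_{\gamma,0}$, and $\pi^*$ is the unique discounted optimal policy. The same argument applies with any larger real number in place of $N$, which proves (c).

Let $k\ge K$. Then $\|V_{\gamma,\lambda}-V_{\gamma,0}\|_\infty\le N\lambda\ln|\cA|\le N\eta$, so \eqref{eq:close} gives $\|\bar V-V\|_\infty\le2N\eta$. By \eqref{eq:approx} and \eqref{eq:gap}, every $a\ne\pi^*(s)$ satisfies
\[
\lambda\ln\big(|\cA|\pi_k(a|s)\big)\le-\Delta/2+5N\eta=-\Delta/4 .
\]
Thus $\pi_k$ departs from $\pi^*$ with probability at most $e^{-\alpha k\Delta/4}$ in each state. Finally, $J^*-J(\pi_k)$ is the stationary mean of $\Gamma$ under $\pi_k$. Using $N\ge40D$, we conclude that
\[
J^*-J(\pi_k)\le6D\,e^{-\alpha k\Delta/4}=6D\,|\cA|^{-5Nk/K}\le2^{-k/K}.
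\]
This proves (b).\qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\subsection{Parts (a) and (b)}

Let $\ell=D-1\ge D/2$ and $0<p\le1/\ell$. The MDP has states $1$ and $2$. Each state has one \emph{move} action, with base reward $0$, which switches state with probability $1/\ell$. It also has $b=m/2-1$ \emph{stay} actions, with base reward $1$, which switch state with probability $p$. The diameter is $D$. If a policy switches with probabilities $q_1,q_2$, where $q_1+q_2\le1$, then the distance between the rows of $\bar P_\pi^{\,n}$ is
\begin{equation}\label{eq:two}
\frac1n\sum_{t=1}^n(1-q_1-q_2)^t\ge1-n(q_1+q_2).
\end{equation}
In particular, with $w=0$ the optimal policy mixes arbitrarily slowly as $p\to0$.

\textbf{Part (a).} Take $p=1/(4n)$. Let $R_j\in[1,1+\sigma]$ be the best stay reward in state $j$. Using the best stay action in both states has gain $(R_1+R_2)/2$. Moving in both has gain at most $\sigma\le1/2$. A policy that stays in $j$ and moves in the other state spends a fraction $p/(p+1/\ell)\ge p\ell/2$ of its time moving, so its gain is at most $R_j-p\ell/4$. Consequently, if $|R_1-R_2|<x:=p\ell/2$, the optimal policy stays in both states, and \eqref{eq:two} gives $\tb(\pi^*)>n$.

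Each $R_j$ lies in the top interval of length $\sigma/b$ with probability $1-(1-1/b)^b\ge1/2$. Split this interval into $M=\lceil2\sigma/(bx)\rceil$ equal cells, each of length at most $x/2$. The variables $R_1,R_2$ are independent and identically distributed. By the Cauchy--Schwarz inequality, they fall in the same cell with probability at least $1/(4M)$. Since $b\ge m/4$ and $x\ge D/(16n)$, this is at least $c\min\{1,mD/(\sigma n)\}$.

\textbf{Part (b).} Take $b=1$, $w=0$ and $p=5\epsilon/\ell\le1/4$, so that $J^*=1$. A policy that moves with probability $g_j$ in state $j$ has $p\le q_j\le p+g_j/\ell$. By symmetry assume $q_1\ge q_2$. State $1$ then has stationary mass $q_2/(q_1+q_2)\ge p/(2q_1)$. If $q_1\ge2p$, then $g_1\ge\ell q_1/2$, and the policy loses at least $p\ell/4>\epsilon$ in gain. So every $\epsilon$-optimal policy has $q_1+q_2<4p$. By \eqref{eq:two}, its mixing time is at least $3/(16p)\ge D/(60\epsilon)$.

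\subsection{Part (c)}

The uniform policy is the simple random walk on a path. It reaches cell $1$ in expected time $O(\ell^2)$ from any cell, so the time-shift argument of Appendix~\ref{app:flow} gives $\tb=O(\ell^2)$. The action right in cell $3\ell$ earns at least $1$, and every other pair earns at most $0.85$. So the optimal policy always goes right, and it has $\tb\le12\ell$.

Now let $t\in[1/2,30]$, $\lambda=1/t$ and $d_t=d^{\pi_t}$. Consider the policy that is uniform in cells $1,\dots,\ell-1$ and goes left elsewhere. Its recurrent class is $\{1,\dots,\ell\}$, and cell $\ell$ has stationary mass $1/(2\ell-1)$. For $\ell\ge15$ this gives
\[
J_\lambda\ge\frac34-\frac{2\ln2}{2\ell-1}\ge0.7 .
\]

The chain $P_t=P_{\pi_t}$ is a birth-and-death chain, and so it is reversible. With $W(s,s')=\sqrt{P_t(s,s')P_t(s',s)}$, detailed balance yields
\begin{equation}\label{eq:sym}
\sqrt{d_t(s)}=\sum_{s'}W(s,s')\sqrt{d_t(s')}.
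\end{equation}
In the product $P_t(s,s')P_t(s',s)$, the $\bar h$ terms of \eqref{eq:gibbs} cancel. Thus $W\le\frac12e^{-0.6t}$ on every edge between distinct cells beyond $\ell$, and $W(3\ell,3\ell)\le\frac12e^{0.4t}$. Iterating \eqref{eq:sym} $\ell-1$ times from cell $2\ell$ gives
\begin{equation}\label{eq:neck}
d_t(2\ell)\le e^{-1.2t(\ell-1)}\le e^{-0.6(\ell-1)} .
\end{equation}

Let $B=\{1,\dots,2\ell\}$. At $t=1/2$, every row $s\ge\ell+2$ of $W$ sums to at most $\frac12(e^{-0.3}+e^{0.2})<0.99$. By \eqref{eq:sym}, $\max_{s\ge j}\sqrt{d_t(s)}\le0.99\max_{s\ge j-1}\sqrt{d_t(s)}$ for $j\ge\ell+2$. Hence $d_{1/2}(B^c)\le\ell\cdot0.99^{2\ell}<1/2$ for large $\ell$.

At $t=30$, we have $J(\pi_t)\ge1-(\ln2)/30>0.975$. A policy with stationary mass at least $1/2$ on $B$ has gain at most $7/8+1/10=0.975$. So $d_{30}(B)<1/2$. By continuity, $d_t(B)=1/2$ for some $t\in[1/2,30]$.

Fix this $t$. The stationary flow between $B$ and $B^c$ is at most $d_t(2\ell)$ in each direction. Start the chain from $d_t$ conditioned on $B$, or conditioned on $B^c$. In either case, it changes sides within $n$ steps with probability at most $2n\,d_t(2\ell)$. Two rows of $\bar P_{\pi_t}^{\,n}$ are therefore at distance at least $1-4n\,d_t(2\ell)$. This forces $\tb(\pi_t)\ge3/(16\,d_t(2\ell))$, and \eqref{eq:neck} completes the proof.\qed

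\end{document}
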